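# The Price of Piecemeal Experimentation: An Exponential Gap between Hard and Soft Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Can many small experiments replace one large one? Mayo-Wilson [2019] showed that they cannot if one uses only facts about conditional independence, and he asked how far distributional assumptions and soft interventions would help. I answer both questions for sparse networks of logistic regressions on $n$ variables. Hard (surgical) experiments on two variables at a time identify such a network in the limit, and they identify noisy-or networks too. But for every $k\ge2$ there is a class of sparse logistic networks for which hard experiments on $k$ variables at a time require $e^{\Theta(n)}$ subjects, however the experiments are chosen. One large experiment requires only $O(\log n)$. The exponential cost persists until $k$ is a constant fraction of the maximum number of direct causes. Soft interventions remove it: arbitrarily gentle nudges to one variable, with two variables measured, recover the graph from $O(n^2\log n)$ subjects.

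## Introduction

Imagine an epidemiologist who studies several hundred risk factors and diseases. She is willing to assume that each depends on a bounded number of the others, in the way described by a logistic regression. Her budget allows her to enroll many subjects, but to record only a few variables for each. She has two kinds of treatment. A *hard* intervention fixes a variable and cuts it off from its usual causes. A *soft* intervention merely adds one more cause, as an incentive to exercise does. Which should she use, and can either make up for her inability to record everything at once?

Mayo-Wilson [2011, 2013] calls her predicament the *problem of piecemeal induction*. In [Mayo-Wilson, 2019] he shows that hard interventions do not solve it when causal conclusions are drawn from conditional independences. He suggests two remedies. The first is a distributional assumption: when causes do not interact, pairs of variables might be enough. This is so for linear Gaussian models, and he leaves the discrete case open. The second is soft intervention, which in his closing example does just as well as hard intervention.

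I will argue that the first remedy works in the limit but can be exponentially expensive, and that the second removes the expense. The table summarizes the results for binary networks in which each variable depends, through a monotone *link*, on a weighted sum of at most $d$ direct causes.

| Experiments | Unknown links: is the graph identified? | Logistic link: subjects needed |
|---|---|---|
| Hard, all $n$ variables | Yes | $O(\log n)$ |
| Hard, $d+1$ variables | Yes | Polynomial in $n$ |
| Hard, $k$ variables, $2\le k\le (d-32)/90$ | No | $e^{\Theta(n)}$ in the worst case |
| Soft, two variables | Yes | $O(n^2\log n)$ |

Section one gives the definitions. Section two treats hard experiments and contains the main result, the exponential lower bound of Theorem 4. Section three treats soft experiments. Proofs are in the appendix.

A word about earlier work is in order. When all variables are measured and none is latent, hard and soft interventions yield the same interventional Markov equivalence classes under standard assumptions [Yang et al., 2018]; see also Eberhardt and Scheines [2007]. Hyttinen et al. [2011] identify noisy-or networks from experiments, and Wang et al. [2023] learn generalized linear networks from instruments, but both measure many variables jointly. For linear networks, pairs suffice [Hyttinen et al., 2010]. Kocaoglu [2023] and Mazaheri et al. [2026] characterize what can be identified from small conditioning sets and small interventions respectively, and Liu and Chen [2026] obtain finite-sample guarantees from marginals on $d+1$ variables. I claim no novelty for the first two rows of the table, which serve as benchmarks. I know of no previous result that separates identifiability from feasibility for these piecemeal designs, or that gives soft interventions an exponential advantage in them.

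I also borrow two tools. The lower bound uses techniques for protecting circuits from an adversary who reads or alters a few wires [Chaum, 1988, Ishai and Kushilevitz, 2000, Ishai et al., 2003, 2006]. The use of soft interventions adapts the "special regressor" of Lewbel [2000].

## 1 Preliminaries

### 1.1 Additive Networks

Variables $X_1,\dots,X_n$ take the values $\pm1$, and $X_0=1$ is a constant. The variables are causally sufficient, so their distribution factors according to a directed acyclic graph. A **causal order** is an ordering in which parents precede children.

The network is **additive** if, for each $v$,
$$\mathbb E[X_v\mid \text{parents of }v]=f_v(\eta_v),\qquad \eta_v=w_{0v}+\sum_{u\in \mathrm{pa}(v)}w_{uv}X_u ,$$
where edge weights are nonzero and the **link** $f_v$ is a strictly increasing function from an interval into $(-1,1)$. The network is **logistic** if every link is $\tanh$. A noisy-or network whose leak and edge probabilities lie in $(0,1)$ is additive, with link $1-2e^{-t}$ on $(0,\infty)$. I do not assume faithfulness.

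Sample sizes can be large for dull reasons: an edge might be very weak, or a value very rare. To exclude these, let $\boldsymbol L_n=\boldsymbol L_n(d,\lambda,\varepsilon)$ be the class of logistic networks on $n$ variables in which

- every variable has at most $d$ parents,
- $|w_{0v}|+\sum_{u\in\mathrm{pa}(v)}|w_{uv}|\le\lambda$ for every $v$, and
- $|w_{uv}|\ge\varepsilon$ for every edge.

The numbers $d\ge 1$, $\lambda$ and $\varepsilon$ are fixed as $n$ grows, and implicit constants may depend on them.

### 1.2 Experiments

Following Mayo-Wilson [2019], a **hard experiment** is a pair $\langle\mathcal E,\mathcal U\rangle$ with $\mathcal E\subseteq\mathcal U$. The variables in $\mathcal E$ are set to chosen values, and those in $\mathcal U$ are comeasured. Its **size** is $|\mathcal U|$. Passive observation is the case $\mathcal E=\emptyset$.

A soft intervention introduces a new cause. In an additive network, that cause contributes one more term to a sum. So in a **soft pair experiment** one chooses a variable $v$ and a **dose** $z$, replaces $\eta_v$ by $\eta_v+z$, and measures $X_v$ and one other variable.

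A **procedure** assigns one experiment to each of a sequence of independent subjects. It may randomize, and it may use all earlier outcomes. It **learns** $\boldsymbol L_n$ if it outputs the true directed graph with probability at least $2/3$, for every network in the class.

## 2 Piecemeal Inference from Hard Experiments

### 2.1 An Example

Suppose diet $Z$ affects several blood markers $X_1,\dots,X_d$, which affect a disease $Y$. Does diet also affect the disease directly? A small experiment leaves most of the markers unmeasured, and those markers still carry information about $Z$. A slight change in how $Y$ depends on them can therefore cancel a direct effect of $Z$. The change can be chosen so that the cancellation survives every small experiment.

**Theorem 1** *For every $k$, there are two additive networks on $2k+3$ variables that have different skeletons but the same outcome distribution in every hard experiment of size at most $k$.*

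So additivity alone does not solve the problem of piecemeal induction. The two networks have different links, however. What if the links are known?

### 2.2 Identification in the Limit

**Theorem 2** *Suppose two additive networks have the same links, and the same outcome distributions in all hard experiments of size two in which at most one variable is manipulated. Then they have the same graph and the same weights. If they are known to share a causal order, passive observation of pairs suffices.*

No bound on the number of parents is needed. In particular, pairs suffice for noisy-or networks once experiments or a causal order are available, which settles that version of Mayo-Wilson's question about them.

The proof reconstructs the network one variable at a time. Given the joint distribution of the earlier variables, the pairwise correlations determine the next variable's weights. But that joint distribution is never observed. It is computed from earlier estimates, so errors can compound. This accounts for the last of the following bounds.

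**Theorem 3** *The class $\boldsymbol L_n$ can be learned by hard experiments*

1. *of size $n$, with $O(\log n)$ subjects;*
2. *of size $d+1$, with $O(n^{d+1}\log n)$ subjects;*
3. *of size two, with $e^{O(n)}$ subjects.*

### 2.3 The Cost of Identification

One might hope that the third bound reflects a poor method. Experiments on ten variables supply far more equations than there are weights, and interventions might be used to stop errors from spreading. The main theorem shows that this hope is mistaken.

**Theorem 4** *Let $k\ge1$ and $d\ge 90k+32$. There are $\lambda,\varepsilon,c>0$ such that, for all large $n$, the class $\boldsymbol L_n(d,\lambda,\varepsilon)$ contains networks $N^+$ and $N^-$ with these properties:*

1. *They have a common causal order and different skeletons.*
2. *In every hard experiment of size at most $k$, their outcome distributions are within $e^{-cn}$ in total variation.*

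*Hence any procedure that learns $\boldsymbol L_n$ by such experiments needs at least $e^{cn}/3$ subjects.*

The disputed edges have strength at least $\varepsilon$, which does not depend on $n$. The bound holds even if the researcher is told the causal order. It also holds if she may see each variable's natural value before overwriting it, and may choose the new value in light of what she has seen. Together with Theorem 3, it shows that the size at which hard experiments become efficient for all $\lambda$ and $\varepsilon$ is $\Theta(d)$.

Why is the theorem true? The two networks consist of $\Theta(n)$ stages of constant size. At the first stage, certain intercepts differ by an exponentially small amount. The network itself reads that difference and amplifies it by a majority vote. It uses the result to adjust the joint distribution of the parents at the next stage. As in the example, the adjustment exactly conceals a difference in the next stage's intercepts, and that difference is twice as large. At the last stage the concealed difference has constant size and takes the form of an edge.

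There are two difficulties. The amplifier is made of noisy variables, all of which the researcher may measure. She may also intervene on them, and an intervention that changed the amplifier's output by any fixed amount would expose the last stage. The construction makes the amplifier exactly insensitive to any $k$ measurements and interventions.

Although the construction uses exact cancellations, its conclusion survives sufficiently small changes in the weights, with slightly different constants. So no assumption that merely excludes a null set of weights can remove the bound.

## 3 Soft Interventions

**Theorem 5**

1. *Suppose the links of an additive network are unknown increasing bijections from $\mathbb R$ to $(-1,1)$. Then soft pair experiments with doses in $\mathbb R$ determine the graph and all edge weights.*
2. *Fix any $\zeta>0$. The class $\boldsymbol L_n$ can be learned by soft pair experiments with $O(n^2\log n)$ subjects. The doses come from a finite subset of $[0,\zeta]$ that does not depend on $n$.*

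The reason is that a soft intervention leaves the mechanism in place. As the dose varies, the response of $X_v$ reveals the distribution of $\eta_v$, which summarizes all the unmeasured causes of $v$. In particular, if $u$ precedes $v$, then
$$\int_{-\infty}^{\infty}\mathrm{Cov}_z(X_u,X_v)\,dz=2\sum_{u'\in\mathrm{pa}(v)}w_{u'v}\,\mathrm{Cov}(X_u,X_{u'}),\tag{1}$$
where $\mathrm{Cov}_z$ is the covariance when $v$ receives dose $z$. This is a linear system for the weights, and every coefficient is measured directly on a pair. Nothing is computed from earlier estimates of weights, so errors do not compound.

A hard intervention discards the mechanism. To imitate a dose by occasionally overwriting $X_v$, one would need to overwrite it with a probability that depends on $\eta_v$, and a small experiment does not measure $\eta_v$.

## 4 Conclusions and Future Work

Identifiability is a poor guide to what piecemeal inquiry can accomplish. Hard and soft pair experiments both identify logistic networks, yet their worst-case costs differ exponentially. Moreover, the advantage lies with the kind of intervention that is often regarded as an imperfect substitute for the other.

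These conclusions have limits. Theorem 4 concerns the worst case, its networks are contrived, and its constants depend very badly on $k$. It does not say that typical networks are hard to learn. Theorem 5 requires the new cause to enter additively, as the old ones do.

Three questions remain. First, what is the exact fraction of $d$ at which hard experiments become efficient? Second, for which $\lambda$ are hard pair experiments already efficient? Third, is there an exponential lower bound for noisy-or networks? Soft interventions cannot help there, since adding a noisy-or cause amounts to performing a hard intervention on a random subset of subjects.

# Appendix

## 5 Identification and Upper Bounds

### 5.1 Preliminary Facts

Put $\rho=(1-\tanh\lambda)/2$. In a network in $\boldsymbol L_n$, every configuration of $j$ variables has probability at least $\rho^j$, as one sees by conditioning successively in a causal order. Let $D$ be an affine function of at most $2d$ variables whose coefficients, including the constant, have $\ell_1$-norm $e$. Then $\max|D|=e$, so
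$$\mathbb E D^2\ge\rho^{2d}e^2.\tag{2}$$

All sample counts below come from Hoeffding's inequality and a union bound: polynomially many bounded means can be estimated within $\delta$, with high probability, from $O(\delta^{-2}\log n)$ observations each.

The first lemma says that additive networks satisfy a form of the "immediacy" condition of Mazaheri et al. [2026].

**Lemma 1** *For each variable $u$ of an additive network, fix two interventions on $u$. They may either set $X_u$ to $-1$ and to $+1$, or give doses $0$ and $\zeta$. Say that $u$ affects $v\ne u$ if $\mathbb EX_v$ differs between the two. The transitive closure of this relation is the ancestor relation. In $\boldsymbol L_n$, a causal order can be found in this way with $O(n^2\log n)$ subjects.*

**Proof:** Only ancestors of $v$ affect $v$. Call an edge $u\to v$ *immediate* if it is the only directed path from $u$ to $v$. A longest directed path between two vertices consists of immediate edges, so these edges generate the ancestor relation.

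If $u\to v$ is immediate, no other parent of $v$ descends from $u$. Let $m<m'$ be the conditional means of $X_u$ given its parents under the two interventions. The difference in $\mathbb EX_v$ is
$$\tfrac12\,\mathbb E\Big[(m'-m)\big(f_v(\eta_v|_{X_u=1})-f_v(\eta_v|_{X_u=-1})\big)\Big],$$
where the expectation is over the non-descendants of $u$. The integrand has the sign of $w_{uv}$ everywhere. In $\boldsymbol L_n$ its absolute value is bounded below by a positive constant. So thresholding the estimated differences gives a relation that contains all immediate edges and only ancestral pairs. □

### 5.2 Hard Experiments

**Proof of Theorem 1:** Let $d=2k+1$. Let $Z$ be a fair root, and let $X_1,\dots,X_d$ be conditionally independent with mean $Z/2$.

By Hermite interpolation there is a polynomial $\varphi$ of degree at most $d$ with $\varphi(\pm\frac12)=\pm1$ whose first $k$ derivatives vanish at $\pm\frac12$. Let $\psi$ be the symmetric multi-affine polynomial in $d$ variables with $\psi(t,\dots,t)=\varphi(t)$. On the diagonal, its partial derivative in $j$ distinct coordinates is a constant multiple of $\varphi^{(j)}(t)$. By Taylor's formula, for $z=\pm1$, we have $\psi=z$ at any point with at most $k$ coordinates different from $z/2$.

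Let the conditional means of $Y$ in the two networks be
$$\tanh\Big(\sum_{i=1}^d2^iX_i\Big)\qquad\text{and}\qquad\tanh\Big(\sum_{i=1}^d2^iX_i\Big)+\delta\,(Z-\psi(X)).$$
The values of $\sum 2^iX_i$ are distinct and at least $4$ apart. So for small $\delta>0$, the second mean is a strictly increasing function of $Z+\sum2^iX_i$ with values in $(-1,1)$. Both networks are therefore additive, and only the second has the edge $Z\to Y$.

In a hard experiment of size at most $k$, condition on $Z$ and the measured $X_i$. The remaining $X_i$ are independent with mean $Z/2$, so $Z-\psi(X)$ has conditional mean zero. □

**Proof of Theorem 2:** By Lemma 1 the networks share a causal order. Suppose their weights agree at all predecessors of $v$. Then those predecessors have the same strictly positive joint distribution in both networks.

Put $D=\eta_v-\eta'_v$. Since $D$ is affine, $\mathbb E[X_vD]$ is determined by pairwise marginals and is the same in both networks. Hence
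$$\mathbb E\big[(f_v(\eta_v)-f_v(\eta'_v))\,D\big]=0 .$$
The integrand is positive wherever $D\neq0$. So $D$ vanishes identically, and the weights agree at $v$. Induction completes the proof. □

**Proof of Theorem 3:** Put $b=\operatorname{sech}^2\lambda$. Changing one parent changes $\tanh\eta_v$ by at least $2b\varepsilon$.

*Part 1.* I use random interventions, as do Acharya et al. [2018]. For each subject, independently leave each variable alone, set it to $1$, or set it to $-1$, with probability $1/3$ each. Let $m_v(x_S)$ be the mean of $X_v$ given that $v$ is left alone and $S$ is set to $x_S$. With $O(\log n)$ subjects, all such means with $|S|\le2d$ are estimated to any fixed accuracy.

Let $|S|\le d$. If $S\supseteq\mathrm{pa}(v)$, then $m_v(x_{S\cup S'})=m_v(x_S)$ for all $|S'|\le d$ and all $x$. Otherwise one of these equations, with $S'=\mathrm{pa}(v)$, fails by at least $b\varepsilon$. So $\mathrm{pa}(v)$ is the smallest set that passes the test.

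*Part 2.* Find a causal order by Lemma 1. For each $v$ and each set $S$ of at most $d$ predecessors, estimate
$$\mathbb E\,\mathrm{Var}(X_v\mid X_S)=\mathbb E[1-\tanh^2\eta_v]+\mathbb E\big(\tanh\eta_v-\mathbb E[X_v\mid X_S]\big)^2 .$$
The last term is zero if $S\supseteq\mathrm{pa}(v)$, and at least $\rho^{2d}b^2\varepsilon^2$ otherwise. So $\mathrm{pa}(v)$ is the smallest approximate minimizer.

*Part 3.* Find a causal order and number the variables accordingly. Let $N,N'\in\boldsymbol L_n$ respect it, and suppose all their moments $\mathbb E[X_uX_v]$, $0\le u<v$, agree within $\delta$. Let $D=\eta_v-\eta_v'$, and let $e_v$ be the $\ell_1$-norm of its coefficients. By successive coupling, the laws of the predecessors of $v$ are within $\frac12\sum_{u<v}e_u$ in total variation. By (2),
$$\begin{aligned}b\rho^{2d}e_v^2&\le\mathbb E_N[(\tanh\eta_v-\tanh\eta'_v)D]\\&=(\mathbb E_N-\mathbb E_{N'})[X_vD]+(\mathbb E_{N'}-\mathbb E_N)[D\tanh\eta'_v]\ \le\ e_v\Big(\delta+\sum_{u<v}e_u\Big).\end{aligned}$$
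By induction, $e_v\le(1+b^{-1}\rho^{-2d})^n\delta$. For a suitable $\delta=e^{-O(n)}$ this is less than $\varepsilon$, and then the graphs coincide. So estimate the moments within $\delta/2$, and output the graph of any network in $\boldsymbol L_n$ that respects the order and fits the estimates within $\delta/2$. □

### 5.3 Soft Experiments

**Proof of Theorem 5:** In both parts, Lemma 1 supplies a causal order. A dose given to $v$ does not change the distribution of its predecessors.

*Part 1.* Since $f_v$ increases from $-1$ to $1$, we have $\int[f_v(t+z)-f_v(z)]\,dz=2t$. If $u$ precedes $v$, then
$$\mathrm{Cov}_z(X_u,X_v)=\mathrm{Cov}\big(X_u,\ f_v(\eta_v+z)-f_v(z)\big).$$
Integration gives (1). The predecessors have a strictly positive distribution, so their covariance matrix is invertible. Thus (1) determines the weights, with zero weights for non-parents.

*Part 2.* I first show that the functions $t\mapsto\tanh(t+z)$, $z\in[0,\zeta]$, span a dense subspace of $C[-\lambda,\lambda]$. Suppose a finite signed measure $\nu$ annihilates them. The real-analytic function $z\mapsto\int\tanh(t+z)\,d\nu(t)$ then vanishes on all of $\mathbb R$. Differentiate and take Fourier transforms. The transform of $\operatorname{sech}^2$ is nonzero near the origin, and that of $\nu$ is entire. So $\nu=0$, and density follows from the Hahn–Banach theorem.

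Put $\delta=\rho^{2d}\varepsilon/7$. Choose finitely many doses $z_j$ and coefficients $c_j$ with
$$\Big|\sum_jc_j\tanh(t+z_j)-t\Big|\le\delta\qquad(|t|\le\lambda).$$
Fix $v$, and let $u,u'$ range over $0$ and the predecessors of $v$. Write $\Sigma_{uu'}=\mathbb E[X_uX_{u'}]$ and $w=(w_{uv})_u$. Then $\sum_jc_j\mathbb E_{z_j}[X_uX_v]$ is within $\delta$ of $(\Sigma w)_u$.

With $O(\log n)$ subjects per pair, one therefore obtains a vector $\hat m$ with $\|\hat m-\Sigma w\|_\infty\le2\delta$, and a matrix $\hat\Sigma$ within $\delta/\lambda$ of $\Sigma$ in every entry. Choose any $\hat w$ that obeys the three conditions defining $\boldsymbol L_n$ and has $\|\hat\Sigma\hat w-\hat m\|_\infty\le3\delta$. One exists, since $w$ qualifies. Then $\|\Sigma(\hat w-w)\|_\infty\le6\delta$. With $e=\|\hat w-w\|_1$, inequality (2) gives
$$\rho^{2d}e^2\le(\hat w-w)^{\top}\Sigma(\hat w-w)\le6\delta e .$$
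So $e<\varepsilon$, and $\hat w$ has the correct parent set. □

## 6 An Ideal Amplifier

This section proves a version of Theorem 4 in which arbitrary Boolean functions are allowed as mechanisms. Section 7 replaces them by logistic networks. Throughout, put
$$K=3k,\qquad r=30K+31 .$$
All constants depend on $k$ alone.

### 6.1 Probes

A **probe** consists of a set $\mathcal U$ of variables and two assignments $\boldsymbol a,\boldsymbol b$ to $\mathcal U$. Its size is $|\mathcal U|$. When a variable $v\in\mathcal U$ is generated, its value is *recorded*, and $b_v$ is *passed* to its children instead. The **value** of the probe is the probability that the record is $\boldsymbol a$:
$$N[\boldsymbol a\to\boldsymbol b]=\sum_{x:\,x_{\mathcal U}=\boldsymbol b}\ \prod_{v\in\mathcal U}p_v(a_v\mid x_{\mathrm{pa}(v)})\prod_{v\notin\mathcal U}p_v(x_v\mid x_{\mathrm{pa}(v)}).\tag{3}$$
Let $\Delta_k(N,N')$ be the largest difference between the values in $N$ and $N'$ of a probe of size at most $k$.

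In a hard experiment, the record $\boldsymbol a$ has probability $N[\boldsymbol a\to\boldsymbol b(\boldsymbol a)]$, where $\boldsymbol b(\boldsymbol a)$ agrees with $\boldsymbol a$ off $\mathcal E$ and takes the chosen values on $\mathcal E$. The same formula covers passed values that depend on earlier records. So in any such experiment of size at most $k$,
$$\text{the total variation distance between the outcomes is at most }2^k\Delta_k(N,N').\tag{4}$$

### 6.2 A Logistic Mechanism with No Local Identities

For $x\in\{\pm1\}^r$, let $\chi_S(x)=\prod_{i\in S}x_i$, and let $x^T$ be $x$ with the coordinates in $T$ negated. Let $\mathcal P_j$ be the span of the $\chi_S$ with $|S|\le j$.

**Lemma 2** *There is $w\in\mathbb R^r$, with nonzero entries, such that $g(x)=\tanh(w\cdot x)$ is rational-valued and the functions*
$$\chi_S(x),\qquad\chi_S(x)\,g(x^T)\quad(|S|,|T|\le K),\qquad g(x)^2$$
*are linearly independent on $\{\pm1\}^r$.*

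**Proof:** The idea is to choose complex weights for which the poles of $g$ form an error-correcting code.

*The code.* Put $D=2K+2$, so that $r=15D+1$, and put $Q=(32e)^D<2^{6.5D}$. By the bound $\sum_{i\le j}\binom ri\le(er/j)^j$, there are at most $Q$ vectors in $\{0,\pm1\}^r$ with at most $D$ nonzero entries. There are also at most $Q$ pairs of sets $S,S'$ of size at most $K+1$. Take a prime $q$ with $2Q<q\le4Q$. Choose $m$ uniformly in $\{0,\dots,q-1\}^r$, and let
$$\mathcal C=\{x\in\{\pm1\}^r:\ m\cdot x\equiv0\pmod q\}.$$
The probability that two points of $\mathcal C$ are within Hamming distance $D$ is at most $Q/q<1/2$.

Consider the matrix $\Gamma_{S,S'}=q2^{-r}\sum_{x\in\mathcal C}\chi_S(x)\chi_{S'}(x)$, where $|S|,|S'|\le K+1$. Its mean is the identity. The events $x\in\mathcal C$ and $x'\in\mathcal C$ are independent unless $x'=\pm x$, so each entry has variance at most $2q2^{-r}$. Thus
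$$\mathbb E\|\Gamma-\mathrm{Id}\|_F^2\le8Q^22^{-r}<1/2 .$$
So we may fix $m$ for which $\mathcal C$ has minimum distance greater than $D$ and $\Gamma$ is nonsingular. The sets $\mathcal C^T=\{x^T:x\in\mathcal C\}$ with $|T|\le K+1$ are then pairwise disjoint, and no nonzero member of $\mathcal P_{K+1}$ vanishes on any one of them.

*The weights.* Let $\sigma(x)=\sum_jx_j$, which is never zero because $r$ is odd. Put $w_j=\mathrm i\pi m_j/q+\delta$, and add $\mathrm i\pi/2$ to $w_1$. Then
$$g(x)=\coth\big(\mathrm i\pi\, m\cdot x/q+\delta\sigma(x)\big),$$
so $\delta g\to g_*:=\mathbf 1_{\mathcal C}/\sigma$ as $\delta\to0$. Suppose that
$$p(x)+\sum_{|T|\le K}p_T(x)g_*(x^T)+c\,g_*(x)^2=0,\qquad p,p_T\in\mathcal P_K .$$
Restricting to some $\mathcal C^T$ with $|T|=K+1$ gives $p=0$. Restricting to $\mathcal C^T$ with $1\le|T|\le K$ gives $p_T=0$. Finally, $\sigma p_\emptyset+c$ vanishes on $\mathcal C$, and hence everywhere. Averaging over permutations of the coordinates gives $\sigma\bar p(\sigma)+c=0$, where $\bar p$ is a polynomial of degree at most $K$. This holds at $r+1>K+1$ values of $\sigma$, so it is a polynomial identity. Hence $c=0$, and then $p_\emptyset=0$.

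The functions in the lemma are therefore independent for these complex weights when $\delta$ is small and nonzero. So some maximal minor of their matrix of values is a nonzero rational function of $e^{w_1},\dots,e^{w_r}$. Choose rational values greater than $1$ at which it does not vanish. □

Fix this $w$, and write
$$g_\tau(x)=\tanh(w\cdot x+\operatorname{artanh}\tau)=\frac{g(x)+\tau}{1+\tau g(x)} .$$

### 6.3 Meters

A **unit** with parameter $\tau$ and law $\mu$ consists of:

- a fair *mode* $H\in\{0,1\}$;
- a vector $\xi\in\{\pm1\}^r$, which is uniform if $H=1$ and has law $\mu$ if $H=0$;
- variables $X_1,\dots,X_r$, where $X_i$ has the single parent $\xi_i$ and conditional mean $\xi_i/2$;
- a variable $Y$ with parents $X$ and conditional mean $g_\tau(X)$;
- a root $C$ with $\mathbb P(C=1)=\kappa$.

A probe may touch any of $\xi_i,X_i,Y,C$, but not $H$. I now construct a statistic whose mean is $\tau$ no matter what a small probe does or sees.

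In this paragraph, expectations and orthogonality refer to the uniform measure on $\{\pm1\}^r$. By Lemma 2, the component of $g^2$ orthogonal to $\mathcal P_K+g\mathcal P_K$ is nonzero. It is rational-valued, and it is even because $g$ is odd. Let $h$ be a negative multiple of it such that $h$ and $hg$ are integer-valued and the function
$$\alpha(\tau)=-\tfrac12\,\mathbb E[h\,g\,g_\tau]$$
has $\alpha(0)\ge3$. Since $g_{-\tau}(-x)=-g_\tau(x)$, the function $\alpha$ is even. Choose $\tau_0\in(0,\frac12)$ with $\alpha\ge2$ on $[-\tau_0,\tau_0]$.

A unit is **calibrated** if $|\tau|\le\tau_0$ and $\kappa=1/\alpha(\tau)$. From the passed values of its variables, define
$$A=-H\,\mathbf 1_{C=1}\,h(X)g(X)Y,\qquad B=H\,\mathbf 1_{C=1}\,h(X)Y .$$
A **meter** consists of $K+1$ independent calibrated units with the same parameter and law. Its **reading** is
$$W=\sum_{j=1}^{K+1}B_j\prod_{i<j}(1-A_i).$$
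The formula for $W$ does not involve $\tau$. Its values are integers, bounded in absolute value by some power of two $W_{\max}$.

**Lemma 3** *Apply a probe of size at most $K$ to a meter with parameter $\tau$ and any law. Let $J$ be the indicator that the record matches. Then $\mathbb E[WJ]=\tau\,\mathbb E[J]$.*

**Proof:** Write $J=\prod_jJ_j$, with one factor for each unit. I claim that $\mathbb E[(B_j-\tau A_j)J_j]=0$. Dropping the subscript,
$$B-\tau A=H\,\mathbf 1_{C=1}\,h(X)\,(1+\tau g(X))\,Y .$$
Let $S$ be the set of $i$ for which $\xi_i$ or $X_i$ is probed. Condition on $H=1$, on $C$, and on all recorded and passed values in the coordinates $S$. The other coordinates of $X$ are then uniform.

If $Y$ is not probed, the conditional expectation is a multiple of the average of $h(1+\tau g)g_\tau=h(g+\tau)$ over a subcube of codimension $|S|$. If $Y$ is probed, it is a multiple of the average of
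$$h(1+\tau g)(1\pm g_\tau)=h\big(1+\tau g\pm(g+\tau)\big).$$
Both averages vanish, because $h$ is orthogonal to $\mathcal P_K+g\mathcal P_K$. This proves the claim.

Now use the telescoping identity
$$W-\tau=\sum_j(B_j-\tau A_j)\prod_{i<j}(1-A_i)-\tau\prod_j(1-A_j).$$
Multiply by $J$ and take expectations. By independence and the claim, each term of the sum vanishes. Some unit is not probed at all, and for that unit $J_j=1$ and $\mathbb EA_j=\kappa\alpha(\tau)=1$. So the last term vanishes as well. □

### 6.4 Masks

The next lemma conceals the parameter of many units by slightly changing the distribution of one shared state. It is essential that the size of the change does not depend on the number of units. Call a law **dyadic** if its probabilities are dyadic rationals.

**Lemma 4** *After decreasing $\tau_0$, there are a finite set $\mathcal S$ whose size is a power of two, dyadic laws $\mu_s$ for $s\in\mathcal S$, a constant $c_0$, and distributions $\pi^\tau$ on $\mathcal S$ for $|\tau|\le\tau_0$, with the following properties.*

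1. *$\pi^0$ is uniform, and $|\pi^\tau(s)-\pi^0(s)|\le c_0|\tau|$.*
2. *Draw $s$ from $\pi^\tau$, and then run any number of independent units with parameter $\tau$, law $\mu_s$ and a fixed $\kappa$. The value of a probe of size at most $K$ on these units does not depend on $\tau$.*

**Proof:** Let $\Phi_\tau(\mu)$ be the vector of expectations of $\chi_S(X)$ and $\chi_S(X)g_\tau(X^T)$, for $|S|,|T|\le K$, in an unprobed unit with law $\mu$.

I first show that the value of a probe on one unit is a linear function of $\Phi_\tau(\mu)$ whose coefficients do not depend on $\tau$ or $\mu$. Let $S$ be the set of probed coordinates. For $y\in\{\pm1\}^S$, let $\psi_y(\xi_S)$ be the conditional probability that the records in these coordinates match and that $y$ is passed to $Y$. Let $X'$ be an unprobed noisy copy of $\xi$. Since $\mathbb E[\chi_T(X')\mid\xi]=2^{-|T|}\chi_T(\xi)$, there is a function $\tilde\psi_y$ with $\mathbb E[\tilde\psi_y(X'_S)\mid\xi]=\psi_y(\xi_S)$. Up to a factor contributed by $C$, the value of the probe is
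$$\sum_y\mathbb E\big[\tilde\psi_y(X'_S)\,\phi(y,X'_{S^c})\big],$$
where $\phi=(1\pm g_\tau)/2$ if $Y$ is probed and $\phi=1$ otherwise. This has the required form, because
$$g_\tau(y,x_{S^c})=\sum_{T\subseteq S}\mathbf 1[(x^T)_S=y]\,g_\tau(x^T).$$

The map from $\mu$ to the law of $X$ is affine and injective, so its image has nonempty interior in the simplex. By Lemma 2, the positive multiples of the vectors $\Phi_0(\mu)$ therefore contain an open set. So no nonzero homogeneous polynomial vanishes at $\Phi_0(\mu)$ for all dyadic $\mu$. Hence the tensors $\Phi_0(\mu)^{\otimes K}$, with $\mu$ dyadic, span the symmetric tensors of order $K$. Choose a finite spanning family $(\mu_s)$, and repeat members until its size is a power of two.

Define a linear map into the symmetric tensors by
$$\Lambda_\tau\pi=\sum_s\pi(s)\,\Phi_\tau(\mu_s)^{\otimes K}.$$
It is smooth in $\tau$ and surjective at $\tau=0$. For small $\tau$, put
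$$\pi^\tau=\pi^0+\Lambda_\tau^*(\Lambda_\tau\Lambda_\tau^*)^{-1}(\Lambda_0-\Lambda_\tau)\pi^0 .$$
Then $\Lambda_\tau\pi^\tau=\Lambda_0\pi^0$, and $\pi^\tau=\pi^0+O(\tau)$ is positive. One coordinate of $\Phi_\tau$ is identically $1$. So $\pi^\tau$ has total mass one, and the $\pi^\tau$-average of any product of at most $K$ fixed linear functions of $\Phi_\tau(\mu_s)$ is independent of $\tau$. A probe touches at most $K$ units, so its value is such an average. □

### 6.5 The Amplifier

*Constants.* Put $\beta=1/(2W_{\max}|\mathcal S|^2)$. For odd $R$, let $\mathrm{Maj}$ be the multi-affine extension of the majority function to $[-1,1]^R$. It has dyadic coefficients and takes values in $[-1,1]$. The function
$$\gamma(\tau)=\mathrm{Maj}(\tau/W_{\max},\dots,\tau/W_{\max})$$
is odd, and $\gamma'(0)=R\binom{R-1}{(R-1)/2}2^{1-R}/W_{\max}$ tends to infinity with $R$. So one can fix $R$, and then $\tau_*\in(0,\tau_0]$, such that
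$$\frac{c_0\tau_*}{\beta}\le\tau_0\qquad\text{and}\qquad\gamma(\tau)\ge\frac{2c_0\tau}{\beta\tau_0}\quad\text{for }0\le\tau\le\tau_*.\tag{5}$$

*Stages.* Let $\ell\ge2$, and put $\tau_t=2^{t-\ell}\tau_*$. The ideal networks $I^+$ and $I^-$ have a fair root $Z$ and stages $t=1,\dots,\ell$. Stage $t$ has a state $s_t\in\mathcal S$. Given $Z$, the earlier stages and $s_t$, its units are independent.

Each stage $t<\ell$ has $R$ **signal meters**, with law $\mu_{s_t}$ and parameter $\tau_t^\pm=\pm\tau_t$ in $I^\pm$. Stage $\ell$ has a single unit with law $\mu_{s_\ell}$ and $\kappa=\frac12$. Its parameter is $\tau_\ell^+=Z\tau_*$ in $I^+$ and $\tau_\ell^-=0$ in $I^-$. Thus $I^+$ has an edge of weight $\operatorname{artanh}\tau_*$ from $Z$ to the last $Y$, and $I^-$ does not.

Fix a reference state $s_\circ$. For each $s\ne s_\circ$ and $z=\pm1$, stage $t<\ell$ also has two **dial meters**. They have uniform law and are the same in both networks. Their parameters are
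$$\theta_{s,z}=\frac{\pi^+(s)+\pi^-(s)-2\pi^0(s)}{2\beta},\qquad\theta'_{s,z}=\frac{\pi^+(s)-\pi^-(s)}{2\beta\gamma(\tau_t)},$$
where $\pi^\pm$ denotes $\pi^{\tau^\pm_{t+1}}$ when $Z=z$. By Lemma 4 and (5), both parameters lie in $[-\tau_0,\tau_0]$.

*States.* The state $s_1$ has law $\pi^0$. Let $W_1,\dots,W_R$ be the readings of the signal meters of stage $t$, and let $W_{s,z},W'_{s,z}$ be those of its dials. Given everything up to stage $t$, the state $s_{t+1}$ equals $s\neq s_\circ$ with probability
$$\Pi(s)=\pi^0(s)+\beta\Big(W_{s,Z}+W'_{s,Z}\,\mathrm{Maj}\big(W_1/W_{\max},\dots,W_R/W_{\max}\big)\Big),\tag{6}$$
and it equals $s_\circ$ otherwise. The correction term is at most $|\mathcal S|^{-2}$ in absolute value, so this is a dyadic law.

*Seeds.* The states and modes are not variables of the network. Instead, each stage has $K+1$ strings of fair root bits, whose sum modulo two is its **seed**. The modes are designated bits of the seed. The remaining bits are used to sample $s_t$ and the vectors $\xi$.

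Only finitely many dyadic laws have to be sampled, and they do not depend on $t$ or $\ell$. So seeds of constant length allow exact sampling. The readings of a stage are functions of its seed and its variables $X,Y,C$. Consequently each $\xi_i$ in stage $t$ is a Boolean function of $Z$, the root strings of stages $t-1$ and $t$, and the variables $X,Y,C$ of stage $t-1$. These functions are the same in $I^+$ and $I^-$, and they come from a finite list that does not depend on $\ell$.

The variables of $I^\pm$ are $Z$, the root bits, and the $\xi_i,X_i,Y,C$ of all the units.

**Lemma 5** $\Delta_K(I^+,I^-)\le2K\tau_1$.

**Proof:** Fix a probe of size at most $K$. Condition on the passed value of $Z$, and on the event that the records at $Z$ and at the root strings match. These events have the same probabilities in both networks. Every stage has an untouched string, so the seeds remain independent and uniform.

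Let $J_t$ indicate that the records in the units of stage $t$ match, and put $v_t^\pm(s)=\mathbb E[J_t\mid s_t=s]$. Formula (6) is multi-affine in the readings of meters that are independent given $s_t$, and $J_t$ factors over those meters. So by Lemma 3, in computing $\mathbb E[J_t\Pi(s')\mid s_t]$ one may replace each reading by the meter's parameter. For $s'\ne s_\circ$, this turns $\Pi(s')$ into
$$\pi^0(s')+\beta\big(\theta_{s',Z}\pm\theta'_{s',Z}\,\gamma(\tau_t)\big)=\pi^{\tau^\pm_{t+1}}(s').$$
The case $s'=s_\circ$ follows by subtraction. Hence
$$\mathbb E\big[J_t\mathbf 1_{s_{t+1}=s'}\mid s_t=s,\ \text{earlier stages}\big]=v_t^\pm(s)\,\pi^{\tau^\pm_{t+1}}(s').$$
By induction, the conditional value of the probe is
$$\Big(\sum_s\pi^0(s)v_1^\pm(s)\Big)\prod_{t=2}^{\ell}\Big(\sum_s\pi^{\tau_t^\pm}(s)v_t^\pm(s)\Big).$$

Each factor with $t\ge2$ lies in $[0,1]$ and is the same for both signs. Indeed, the dials are identical in the two networks and independent of $s_t$. The other units have the same $\kappa$ in both networks, because $\alpha$ is even and the last $\kappa$ is $\frac12$. So Lemma 4 applies to them.

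In the first factor, the networks differ only in the mechanisms of at most $K$ probed variables $Y$. Each conditional probability differs by at most $\operatorname{artanh}\tau_1\le2\tau_1$. □

## 7 From the Amplifier to Logistic Networks

### 7.1 Exact Simulation

A **logistic circuit** is a logistic network with some external inputs and a designated output, in which every variable has at most two parents.

**Lemma 6** *For any function $P:\{\pm1\}^p\to(0,1)$, there is a logistic circuit whose output on input $y$ equals $1$ with probability exactly $P(y)$.*

**Proof:** Choose $\delta>0$ with $\delta<P<1-\delta$. Introduce an independent root $U_c$ for each $c\in\{\pm1\}^p$, with $\mathbb P(U_c=1)=\theta_c$. Take a circuit of NAND gates that outputs $U_y$. Replace each gate by a logistic variable, with weights so large that the probability of any error is at most $\delta$.

The probability $\Psi_y(\theta)$ of output $1$ is continuous in $\theta$ and within $\delta$ of $\theta_y$. So $\theta\mapsto P+\theta-\Psi(\theta)$ maps the box $\|\theta-P\|_\infty\le\delta$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(\theta)=P$. □

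### 7.2 Private Simulation

The next proof combines the cubic encodings of Ishai and Kushilevitz [2000] with the pairwise masks of Chaum [1988].

**Lemma 7** *For any $F:\{\pm1\}^p\to\{\pm1\}$, there is a logistic circuit with input $y$ and output $X$ such that:*

1. *$\mathbb E[X\mid y]=F(y)/2$.*
2. *For any probe of $k'\le k$ of its non-input variables, there is a set $S$ of at most $k'$ inputs with the following property. The probability, given $y$, that the record matches and the output passes the value $x$ is a function of $x$, $F(y)$ and $y_S$ alone.*

**Proof:** A root suffices if $F$ is constant, so suppose it is not. Identify binary values with elements of $\mathbb F_2$. For each $c$ with $F(c)=+1$, form the $p\times p$ matrix with diagonal entries $y_i+c_i+1$, ones just above the diagonal, and zeros elsewhere. Its rank is $p$ if $y=c$, and $p-1$ otherwise. Let
$$M(y)=\sum_{i=0}^py_iM_i\qquad(y_0=1)$$
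be the block-diagonal sum of these matrices. Its rank takes two different values, according to the value of $F(y)$. For independent uniform vectors $u,v$,
$$\mathbb E(-1)^{u^\top M(y)v}=2^{-\operatorname{rank}M(y)}.\tag{7}$$

An **encoder** has uniform root vectors $u^0,\dots,u^k$ and $v^0,\dots,v^k$, with sums $u$ and $v$. Its *indices* are the triples $\iota=(j,j',i)$ with $0\le j,j'\le k$ and $0\le i\le p$. It has a fair root bit $m_{\iota\iota'}=m_{\iota'\iota}$ for each pair of distinct indices. For each index it has a variable
$$z_\iota=y_i\,(u^j)^\top M_i\,v^{j'}+\sum_{\iota'\ne\iota}m_{\iota\iota'}+e_\iota ,$$
where $e_\iota$ is that variable's own noise, equal to $1$ with probability $1/4$. Regard all the bits of $u^j$ and $v^{j'}$, the displayed masks, and $y_i$ as parents of $z_\iota$.

We have $\sum_\iota z_\iota=u^\top M(y)v+\sum_\iota e_\iota$. By (7), the law of this sum depends only on $F(y)$, and it differs between the two values of $F(y)$. So with enough independent encoders, some $\pm1$-valued function $\Theta$ of their sums equals $F(y)$ with probability at least $0.9$. Its mean is $b_+\ge0.8$ or $b_-\le-0.8$, according to $F(y)$. Give $X$ the conditional mean
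$$\frac{\Theta-(b_++b_-)/2}{b_+-b_-}\in(-1,1).$$
Replace the mechanisms of $X$ and of each $z_\iota$ by circuits from Lemma 6. This proves the first assertion.

For the second, sum out the internal variables of those circuits in (3). A probe inside the circuit for a variable then replaces that variable's factor by some function of its passed value and its parents' passed values. The same is true of a probe at a root.

In each encoder, choose a set $\mathcal J$ of indices, at most one for each probed variable, so that every altered factor belongs to some $z_\iota$ with $\iota\in\mathcal J$ or to a root parent of one. Let $S$ consist of the inputs that occur in the chosen indices, over all encoders. Then $|S|\le k'$.

Fix an encoder. Fix the values of the $z_\iota$ with $\iota\in\mathcal J$ and of all their root parents. The factors of these variables depend on $y$ only through $y_S$, and all other factors in the encoder are unaltered. The masks joining indices outside $\mathcal J$ are still independent and fair. They make $(z_\iota)_{\iota\notin\mathcal J}$ uniform given its sum.

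That sum is $u^\top M(y)v$, plus independent noise, plus a quantity determined by the fixed values and $y_S$. At most $k$ of the $k+1$ summands of $u$ have been fixed, and likewise for $v$. So $u$ and $v$ are still independent and uniform. By (7), the total weight of each value of the vector $(z_\iota)_\iota$ depends on $y$ only through $F(y)$ and $y_S$.

The weights of different encoders multiply, and the factor for $X$ involves only $x$ and the $z_\iota$. The second assertion follows. □

### 7.3 The Lower Bound

**Proof of Theorem 4:** In $I^\pm$, each $\xi_i$ is a Boolean function $F(y)$ of its parents. Its only child is $X_i$, which has conditional mean $\xi_i/2$. Replace each such pair by the circuit of Lemma 7, with output $X_i$. Call the resulting networks $N^\pm$.

These networks are logistic, and each variable has at most $r+1=90k+32$ parents. The circuits come from a finite list that does not depend on $\ell$. The other edge weights are the entries of $w$ and $\operatorname{artanh}\tau_*$. The other intercepts are bounded, since all parameters lie in $[-\tau_0,\tau_0]$ and all the $\kappa$ lie in a compact subset of $(0,1)$. So suitable $\lambda$ and $\varepsilon$ exist, independent of $\ell$.

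The two graphs differ exactly in the edge from $Z$ to the last $Y$. They have at most $n_0\ell$ variables for a constant $n_0$. Given a large $n$, take $\ell=\lfloor n/n_0\rfloor$ and add isolated fair roots.

Now fix a probe of $N^\pm$ of size at most $k$, and sum out the internal variables of every circuit in (3). An untouched circuit contributes the same factor as the pair it replaced. By Lemma 7, a touched circuit contributes a factor $\Gamma(x,F(y),y_S)\in[0,1]$, which is the same for both signs.

Let $\mathcal U'$ be the following set of variables of $I^\pm$: those probed outside the circuits, the pair $\xi_i,X_i$ of each touched circuit, and the inputs in each set $S$. Then $|\mathcal U'|\le3k=K$. For assignments $\boldsymbol a',\boldsymbol b'$ to $\mathcal U'$, let $\omega(\boldsymbol a',\boldsymbol b')$ be the product of

- the indicator that $\boldsymbol a',\boldsymbol b'$ agree with the given probe outside the circuits;
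- the factor $\Gamma(b'_{X_i},a'_{\xi_i},\boldsymbol b'_S)$ for each touched circuit;
- the indicator that $a'_v=b'_v$, for each $v\in\mathcal U'$ that is neither probed outside the circuits nor the output of a touched circuit.

Then
$$N^\pm[\boldsymbol a\to\boldsymbol b]=\sum_{\boldsymbol a',\boldsymbol b'}\omega(\boldsymbol a',\boldsymbol b')\,I^\pm[\boldsymbol a'\to\boldsymbol b'].$$
To see this, expand the right side by (3). The factor of $\xi_i$ forces $a'_{\xi_i}=F(y)$. Summing over $a'_{X_i}$ removes the ideal factor of $X_i$ and leaves $\Gamma$ in its place.

There are at most $4^K$ terms, and the coefficients $\omega$ lie in $[0,1]$ and do not depend on the sign. By Lemma 5,
$$\Delta_k(N^+,N^-)\le4^K\cdot2K\cdot2^{1-\ell}.$$
By (4), the outcome distributions of every hard experiment of size at most $k$ are within $e^{-cn}$, for some $c>0$ and all large $n$.

Finally, run a procedure on both networks with the same internal randomness. As long as the histories agree, it chooses the same experiment, and the outcomes can be coupled to differ with probability at most $e^{-cn}$. After $m$ subjects, the two outputs therefore differ with probability at most $me^{-cn}$. If the procedure finds each of the two different graphs with probability at least $2/3$, then $me^{-cn}\ge1/3$. □
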